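# CONVEXITY AND THE TYPICAL SOLUTION SET IN SET-OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the shape of the set that minimizing sequences approach in a typical convex set-optimization problem. The feasible region is a closed convex subset of $\mathbb R^n$ with interior points, and $\mathbb R^m$, $m\ge2$, is ordered by a semialgebraic cone. For most Hausdorff continuous cone-convex maps with compact convex values, in the sense of Baire category, the problem is globally well-posed and a homeomorphism of $\mathbb R^n$ carries the closed unit ball onto the set of weak minimizers.

For single-valued maps the answer depends on the dimensions. The typical solution set is homeomorphic to a closed ball if and only if $n\ge 2m-3$ or $m\ge 2n$.

*2020 Mathematics Subject Classification*: 90C29, 90C31, 49K40, 54E52.

*Key words and phrases*: Set-optimization, Global well-posedness, Pareto set, Baire category.

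## 1. INTRODUCTION

Most convex scalar problems are well-posed: they have one minimizer, and it attracts every minimizing sequence (see e.g. [5]). For vector-valued or set-valued objectives, a whole set of solutions takes the place of this point. In [3], the embedding of [13] is used to show that minimizing sequences approach this set under generalized convexity and boundedness assumptions. Genericity of pointwise well-posedness for vector problems is studied in [16]. These results leave open what the attracting set typically looks like.

For individual problems, connectedness and contractibility are known under various assumptions. See [20, 15] for vector optimization and [10] for set-optimization. A sharper picture goes back to Smale [18] (see also [14]), who suggested that the Pareto set of $m$ convex objectives is a curved $(m-1)$-simplex. Hamada, Hayano, Ichiki, Kabata and Teramoto [7] proved this for smooth strongly convex objectives under a rank condition. They also showed that almost every linear perturbation satisfies that condition when the number $n$ of variables is at least $2m-3$, and observed that some assumption on the dimensions is needed (see also [8]). Their condition makes the map from weights to solutions injective. It cannot hold when $m>n+1$, nor when there is a continuum of independent criteria, as in set-optimization.

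Here we treat set-optimization and all the remaining dimensions of vector optimization, for objectives that are only continuous and convex. We assume that the feasible region has interior points, that $m\ge2$, and that the ordering cone is semialgebraic. Polyhedral, Lorentz and positive semidefinite cones are of this kind. With "most" understood in the sense of Baire category, we prove the following.

- Most convex set-optimization problems are globally well-posed, and their solution set is the image of the closed unit ball under a homeomorphism of $\mathbb R^n$. Within this residual class, a small change of the data moves the solution set by a small homeomorphism of $\mathbb R^n$ (Theorem 2).
- Most convex vector problems have a solution set homeomorphic to a closed ball exactly when $n\ge2m-3$ or $m\ge2n$. In every other case there is an open set of problems, most of which have a solution set that is not even a manifold (Theorem 3).

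For instance, in two variables the property fails for three objectives and for no other number. In three variables it fails only for four and five objectives.

The case $n\ge 2m-3$ is an adaptation of [7]. The other positive results rest on a different mechanism, a condition under which a flow crosses the boundary of the solution set. This flow yields small homeomorphisms between the solution sets of problems that are only uniformly close, and so allows us to pass to limits that need not be twice differentiable. Sets on which the convex hull of a family of vector fields contains the origin also arise in control theory, where their generic singularities are studied by transversality (see [4]).

Section 2 fixes the notation and collects the facts on scalarization. In Section 3 we define regular maps and prove that they are dense. Section 4 contains the main theorems, and Section 5 discusses their scope.

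## 2. SETTING

Throughout, $m\ge2$ and $K\subseteq\mathbb R^m$ is a closed, convex, pointed, semialgebraic cone with nonempty interior. We fix $p\in\operatorname{int}K$ and set
$$W:=\{w\in\mathbb R^m:\langle w,k\rangle\ge0\ \ \forall k\in K,\ \ \langle w,p\rangle=1\}.$$
This is a compact convex semialgebraic set of dimension $m-1$. The feasible region $X\subseteq\mathbb R^n$ is closed and convex, with $0\in\operatorname{int}X$. The closed unit ball is $\mathcal B$. Its image under a homeomorphism of $\mathbb R^n$ is called a *flat ball*.

Let $F$ assign to each $x\in X$ a nonempty compact convex subset of $\mathbb R^m$. The map $F$ is *$K$-convex* if
$$tF(x)+(1-t)F(z)\subseteq F(tx+(1-t)z)+K\qquad\forall x,z\in X,\ t\in[0,1].$$
We use the solution and well-posedness concepts of [3].

**Definition 1.** A point $x\in X$ is a *weak minimizer* of problem $P(F,K)$ if no $z\in X$ satisfies $F(x)\subseteq F(z)+\operatorname{int}K$. The set of weak minimizers is denoted by $S(F)$.

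A sequence $\{x^k\}\subseteq X$ is *minimizing* if there are $\varepsilon_k\downarrow0$ with $F(x^k)\not\subseteq F(z)+\operatorname{int}K+\varepsilon_kp$ for all $z\in X$. Problem $P(F,K)$ is *globally well-posed* if $S(F)\neq\emptyset$ and each minimizing sequence has a subsequence whose distance from $S(F)$ tends to zero.

Let $\mathcal F$ be the space of Hausdorff continuous $K$-convex maps on $X$, with the topology of uniform Hausdorff convergence on compact sets. Let $\mathcal V$ be its closed subspace of single-valued maps. Both spaces are completely metrizable. A property holds for *most* elements of such a space if it holds on a residual set. For $f\in\mathcal V$, the set $S(f)$ is the usual weakly efficient set.

The embedding of [13] amounts to replacing $F$ by the function
$$h^F(x,w):=\min\langle w,F(x)\rangle,\qquad w\in W.$$
We omit the superscript when the map is clear. The map $F$ is $K$-convex if and only if every $h(\cdot,w)$ is convex. Moreover, $F(x)\subseteq F(z)+\operatorname{int}K$ if and only if $h(z,w)<h(x,w)$ for all $w\in W$. Thus the lower semicontinuous function
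$$e(x):=\sup_{z\in X}\min_{w\in W}\big(h(x,w)-h(z,w)\big)\ge 0$$
vanishes exactly on $S(F)$, and tends to zero along minimizing sequences. In particular $S(F)$ is closed.

Let $\mathcal P$ be the set of probability measures on $W$, which is compact and metrizable in the weak* topology. For $\nu\in\mathcal P$ put $h_\nu(x):=\int h(x,w)\,d\nu(w)$. The next lemma is standard.

**Lemma 1.** *Let $F\in\mathcal F$ and $\varepsilon\ge0$. Then $e(x)\le\varepsilon$ if and only if $h_\nu(x)\le\inf_Xh_\nu+\varepsilon$ for some $\nu\in\mathcal P$.*

*Proof.* Sufficiency is clear. Suppose that $e(x)\le\varepsilon$. The functions in $C(W)$ that are everywhere greater than $h(z,\cdot)-h(x,\cdot)+\varepsilon$ for some $z\in X$ form an open convex set which does not contain $0$. This set is stable under addition of nonnegative functions. A functional separating it from $0$ is therefore a positive measure, and its normalization is the required $\nu$. ■

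**Definition 2.** A map $F\in\mathcal F$ is *smooth* if $h$ has an extension to $\mathbb R^n\times W$ such that:

- (i) $h$ is twice differentiable in $x$, and $h$, $\nabla h$, $D^2h$ are jointly continuous;
- (ii) $D^2h\ge cI$ for some constant $c>0$;
- (iii) for each $\nu\in\mathcal P$, the minimizer $x_F(\nu)$ of $h_\nu$ on $\mathbb R^n$ lies in $\operatorname{int}X$.

Derivatives always refer to $x$, and one such extension is regarded as fixed. The map $x_F$ is bounded and has closed graph, so it is continuous. By Lemma 1, $S(F)=x_F(\mathcal P)$ is a compact subset of $\operatorname{int}X$.

**Lemma 2.** *Let $F$ be smooth and $\rho>0$. For all $G$ in some neighborhood of $F$, problem $P(G,K)$ is globally well-posed, every $h^G_\nu$ attains its minimum on $X$, and all its minimizers lie within $\rho$ of $x_F(\nu)$. In particular, the Hausdorff distance between $S(G)$ and $S(F)$ is at most $\rho$.*

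*Proof.* We may assume that $Q:=S(F)+\rho\mathcal B\subseteq X$. Let $|h^G-h^F|<c\rho^2/8$ on $Q\times W$. By (ii),
$$h^G_\nu(y)\ge h^G_\nu(x_F(\nu))+c\rho^2/4$$
whenever $|y-x_F(\nu)|=\rho$. By convexity, the inequality also holds at all points of $X$ farther from $x_F(\nu)$. This proves the claims on minimizers. By Lemma 1, every minimizing sequence for $G$ eventually lies in the compact set $Q$. Its cluster points belong to $S(G)$, since $e$ is lower semicontinuous. ■

## 3. REGULARITY

Let $F$ be smooth. For $x\in\mathbb R^n$ consider the compact convex set $\Gamma(x):=\{\nabla h_\nu(x):\nu\in\mathcal P\}$, and put
$$\sigma(x):=\operatorname{dist}(0,\Gamma(x)),\qquad C(x):=\{v:|v|=1,\ \langle \zeta,v\rangle\le0\ \ \forall \zeta\in\Gamma(x)\}.$$
The function $\sigma$ is continuous, vanishes exactly on $S(F)$, and satisfies
$$\sigma(x)\ge c\operatorname{dist}(x,S(F)).\tag{1}$$

A vector $u$ is a *descent direction* at $x$ if $\langle\nabla h(x,w),u\rangle<0$ for all $w\in W$. For $x\notin S(F)$, write the point of $\Gamma(x)$ nearest to the origin as $-\sigma(x)v(x)$. Then $v(x)$ is a unit descent direction, and it depends continuously on $x$. It is the normalized steepest descent direction of [6].

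We call $(x,\nu,v)$ an *active triple* if $v\in C(x)$ and $\nabla h_\nu(x)=-\sigma(x)v$. Active triples form a closed set. At each $x\notin S(F)$ there is an active triple, and its last entry is necessarily $v(x)$.

**Definition 3.** A smooth map $F$ is *regular* if for each $x\in S(F)$ there is $u\in\mathbb R^n$ such that
$$\langle D^2h_\nu(x)u,v\rangle>0\quad\text{whenever }\nabla h_\nu(x)=0\text{ and }v\in C(x).\tag{2}$$

**Lemma 3.** *If $F$ is regular, there are constants $\alpha,b>0$ and a $C^\infty$ vector field $u$ on $\mathbb R^n$, with $|u|\le1$, such that $\langle D^2h_\nu(x)u(x),v\rangle\ge b$ for every active triple with $\sigma(x)\le\alpha$.*

*Proof.* The set of active triples is closed, and $(\nu,v)$ ranges in a compact space. So a vector satisfying (2) at $x\in S(F)$ gives a positive value at all active triples based near $x$. Normalize these vectors to have length at most one, and patch them by a partition of unity near $S(F)$. By (1), the compact set $\{\sigma\le\alpha\}$ lies in the resulting neighborhood when $\alpha$ is small. Compactness then provides $b$. ■

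To produce regular maps we use two classical results.

- *Hardt's theorem* [1, Theorem 9.3.2]. The target of a continuous semialgebraic map has a finite semialgebraic partition such that, over each piece, the map is topologically the projection of a product.
- *Parametric transversality* [9, Chapter 3]. Given a $C^\infty$ map into a Euclidean space and a $C^\infty$ submanifold of that space, almost every translate of the map is transversal to the submanifold.

Formula (3) below is in the spirit of the projection formula of [2], and part (ii) is the dimension count of [7].

**Proposition 1.** *Let $q_0,\dots,q_N$ be continuous semialgebraic functions on $W$ with $q_0=1$, and let $d+1$ be the dimension of their linear span. Let $f_0,\dots,f_N\in C^\infty(\mathbb R^n)$. For almost every $L=(L_0,\dots,L_N)\in(\mathbb R^n)^{N+1}$, the function*
$$h(x,w)=\sum_{i=0}^Nq_i(w)\big(f_i(x)+\langle L_i,x\rangle\big)$$
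*has the following properties at every $x\in\mathbb R^n$.*

- *(i) If $d\ge2n-1$, some $u$ satisfies (2).*
- *(ii) If $d\ge 1$ and $n\ge2d-1$, the integrals $\int q_i\,d\nu$ are the same for all $\nu\in\mathcal P$ with $\nabla h_\nu(x)=0$.*

*Proof.* Expressing the $q_i$ in a basis of their span replaces $L$ by its image under a linear surjection. So we may assume that $N=d$. Put $q=(q_0,\dots,q_d)$. The set
$$V:=\operatorname{conv}q(W)=\Big\{\int q\,d\nu:\nu\in\mathcal P\Big\}$$
is compact, convex and semialgebraic. It lies in the hyperplane $\{a_0=1\}$ and spans $\mathbb R^{d+1}$.

Let $M(x)$ be the $n\times(d+1)$ matrix with columns $\nabla f_i(x)+L_i$. For $a=\int q\,d\nu$ we have
$$\nabla h_\nu(x)=M(x)a,\qquad D^2h_\nu(x)u=(DM(x)u)a.$$

Apply Hardt's theorem to the projection of $\{(A,a):a\in V,\ Aa=0\}$ to the space of $n\times(d+1)$ matrices $A$. Refine the partition into finitely many $C^\infty$ submanifolds, on each of which the rank is constant. We claim that, if $\dot A$ is tangent at $A$ to the piece containing $A$, then
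$$\langle\dot Aa,v\rangle=0\quad\text{whenever }a\in V,\ Aa=0,\text{ and }\langle Aa',v\rangle\le0\ \ \forall a'\in V.\tag{3}$$
Indeed, take a curve $A_t=A+t\dot A+o(t)$ in that piece. By the product structure there are $a_t\in V$ with $A_ta_t=0$ and $a_t\to a$ as $t\to0$. Then
$$0=\langle A_ta_t,v\rangle=\langle Aa_t,v\rangle+t\langle\dot Aa_t,v\rangle+o(t)\le t\langle\dot Aa,v\rangle+o(t).$$
Since $t$ may have either sign, (3) follows.

For almost every $L$, the map $x\mapsto M(x)$ is transversal to all pieces. In particular it misses those of codimension greater than $n$. Fix such an $L$.

(i) The matrices of rank less than $n$ have codimension $d-n+2>n$, so $M(x)$ has rank $n$. Take $a^*$ in the relative interior of $V$ and put $\zeta:=-M(x)a^*$. If $v\in C(x)$, the linear function $a\mapsto\langle M(x)a,v\rangle$ is nonpositive on $V$. It does not vanish identically there, because $V$ spans $\mathbb R^{d+1}$. Hence $\langle\zeta,v\rangle>0$.

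Let $E$ be the matrix whose first column is $\zeta$ and whose other columns vanish, so that $Ea=\zeta$ for all $a\in V$. By transversality, $E=DM(x)u+\dot A$ for some $u\in\mathbb R^n$ and some $\dot A$ tangent to the piece containing $M(x)$. If $\nabla h_\nu(x)=0$ and $v\in C(x)$, then (3) gives
$$\langle D^2h_\nu(x)u,v\rangle=\langle\zeta,v\rangle>0.$$

(ii) The matrices whose kernel has dimension at least two have codimension $2(n-d+1)>n$. So the kernel of $M(x)$ meets $\{a_0=1\}$ in at most one point. ■

The next proposition is where set-valuedness matters: a small perturbation can make the number $d$ as large as we wish. For $f\in\mathcal V$, the function $h_\nu$ depends only on the barycenter of $\nu$, so we regard $x_f$ as a map on $W$.

**Proposition 2.** *Smooth maps are dense in $\mathcal F$ and in $\mathcal V$. Moreover:*

- *(i) regular maps are dense in $\mathcal F$;*
- *(ii) if $m\ge2n$, regular maps are dense in $\mathcal V$;*
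- *(iii) if $n\ge2m-3$, smooth maps $f$ with $x_f$ injective on $W$ are dense in $\mathcal V$.*

*Proof.* Let $F$ be given. It suffices to approximate it uniformly on $Y:=X\cap R\mathcal B$, for an arbitrary $R>0$. Let $\gamma$ be the Minkowski functional of $Y$, and let $\pi$ be the metric projection onto $Y$.

*Step 1: moving the solutions into the interior.* For $\lambda<1$ close to $1$, the map $G(x):=F(\pi(\lambda x))$ is defined on $\mathbb R^n$ and is close to $F$ on $Y$. The functions $h^G(\cdot,w)$ are convex and uniformly bounded on $\lambda^{-1}Y$. Hence they have a common Lipschitz constant $\Lambda$ on $Y$. For small $\eta>0$, the convex function
$$\psi(x):=(\Lambda R+1)\max\{\gamma(x)-1+\eta,0\}$$
is small on $Y$. For $x\in\partial Y$, the value of $h^G(\cdot,w)+\psi$ at $x$ exceeds its value at $(1-\eta)x$ by at least $\eta$.

Suppose that $h$ satisfies (i) and (ii) of Definition 2, and that
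$$|h-h^G-\psi|<\eta/2\quad\text{on }Y\times W.\tag{4}$$
Then no $h_\nu$ attains its minimum over $Y$ on $\partial Y$. By convexity its global minimizer lies in $\operatorname{int}Y$, so condition (iii) of Definition 2 holds as well.

*Step 2: smoothing.* Put $Y':=\lambda^{-1/2}Y$. Choose a mollifier $\omega$ with support so small that $h^G(\cdot,w)*\omega$ is convex on $Y'$ for all $w\in W$. The range of $G$ is compact in the Hausdorff metric. So, for any $\kappa>0$, there are polytopes $P_1,\dots,P_N$ and a continuous partition of unity $\{\mu_i\}$ on $\mathbb R^n$ such that $\sum_i\mu_i(x)P_i$ is within $\kappa$ of $G(x)$ for all $x$. When $F\in\mathcal V$, we take the $P_i$ to be points. Set
$$q_i(w):=\min\langle w,P_i\rangle,\qquad f_i:=\mu_i*\omega\ge 0.$$
The Hessians of $\sum_i q_i(w)f_i$ are bounded on $\mathbb R^n\times W$. For fixed $\omega$, they differ from those of $h^G(\cdot,w)*\omega$ by $O(\kappa)$. Given a small $\theta>0$, we can therefore choose $\kappa$ so that they are at least $-\theta I$ on $Y'$.

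There is a $C^\infty$ convex function $\psi_1$ that vanishes on $Y$ and whose Hessian outside $Y'$ exceeds any prescribed multiple of $I$. To construct it, mollify $\gamma$, add a small multiple of $|x|^2$ and subtract a constant. This gives a strongly convex function that is negative on $Y$ and has a positive lower bound outside $Y'$. Compose it with a large multiple of a $C^\infty$ convex function that vanishes exactly on $(-\infty,0]$.

Now put $f_0:=\psi*\omega+\theta|x|^2+\psi_1$ and
$$\widetilde F(x):=f_0(x)p+\sum_{i=1}^Nf_i(x)P_i.\tag{5}$$
Its function $h=f_0+\sum_{i\ge1}q_if_i$ satisfies $D^2h\ge\theta I$ on $\mathbb R^n\times W$. When the support of $\omega$ and the numbers $\theta,\kappa$ are small, $\widetilde F$ is as close to $G+\psi p$ on $Y$ as we wish, and (4) holds. Thus $\widetilde F$ is smooth.

*Step 3: perturbing.* Append further sets $P_i$ to the list, with $f_i=0$, as follows.

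- In $\mathcal V$, append the points of a basis of $\mathbb R^m$. Together with $q_0=1$, the $q_i$ then span the affine functions on $W$, so $d=m-1$.
- In $\mathcal F$, append $2n$ segments $[0,z_j]$ such that the hyperplanes $z_j^\perp$ cut the relative interior of $W$ in distinct nonempty sets. The functions $\min\{0,\langle w,z_j\rangle\}$ are linearly independent on $W$, since each has a kink at a point where the others have none. So $d\ge2n-1$.

Add $\theta'(1+|x|^2)$ to each $f_i$ with $i\ge1$. For small $\theta'>0$, this preserves the approximation, the strong convexity and (4). Finally, replace each $f_i$ by $f_i+\langle L_i,\cdot\rangle$. For all small $L$ the coefficients of the $P_i$ in (5) remain nonnegative, so we still have a smooth approximation of $F$. Choosing $L$ as in Proposition 1 proves (i), (ii) and (iii). ■

## 4. GLOBAL WELL-POSEDNESS AND THE TYPICAL SOLUTION SET

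The following proposition is the main step. The neighborhood in it belongs to the topology of $\mathcal F$, so it places no bound on the second derivatives of $G$.

**Proposition 3.** *Let $F$ be smooth and $\varepsilon>0$. There are a flat ball $B$ and a neighborhood $\mathcal U$ of $F$ with the following property. For every regular $G\in\mathcal U$ there is a compactly supported homeomorphism $\Phi$ of $\mathbb R^n$ such that $\Phi(B)=S(G)$ and $|\Phi(x)-x|\le\varepsilon$ for all $x$.*

*Proof. Step 1: balls shrinking to $S(F)$.* By strong convexity, there is $R$ such that $-x$ is a descent direction for $F$ whenever $|x|\ge R$. There is a compactly supported $C^\infty$ field $\xi_0$ that vanishes on $S(F)$, is a descent direction at every point of $R\mathcal B\setminus S(F)$, and points strictly inward on $\partial(R\mathcal B)$. To obtain it, cover $R\mathcal B\setminus S(F)$ by countably many small balls missing $S(F)$, on each of which a constant vector has the required properties. Then sum these vectors against bump functions with rapidly decreasing positive coefficients.

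Let $\varphi^0_t$ be the flow of $\xi_0$. The sets $B_T:=\varphi_T^0(R\mathcal B)$, $T\ge0$, are decreasing flat balls with smooth boundary. They contain $S(F)$ in their interior, and $\xi_0$ points strictly inward on each $\partial B_T$.

We claim that $\bigcap_TB_T=S(F)$. Otherwise, the backward orbit of some $y\notin S(F)$ stays in $R\mathcal B$. Let $x$ be a cluster point of this orbit as $t\to-\infty$. Each $h^F(\cdot,w)$ is strictly monotone along the orbit. Therefore $h^F(x,w)>h^F(y,w)$ for all $w$, and so $x\notin S(F)$. Monotonicity also implies that $h^F(\cdot,w)$ is constant along the orbit of $x$. This is impossible, since $\xi_0(x)$ is a descent direction.

*Step 2: choice of $B$ and $\mathcal U$.* Let $\rho>0$ be small, and choose $B=B_T$ with $B\subseteq S(F)+\rho\mathcal B\subseteq\operatorname{int}X$. Suppose that $|h^G-h^F|<\rho^2$ on $B\times W$.

Given $y\in B$, choose $\nu$ with $|y-x_F(\nu)|\le\rho$. If $z\in B$ and $h^G(z,\cdot)\le h^G(y,\cdot)$, then
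$$\tfrac c2|z-x_F(\nu)|^2\le h^F_\nu(y)-h_\nu^F(x_F(\nu))+2\rho^2\le c'\rho^2,$$
where $c$ and $c'$ depend only on $F$. We fix $\rho$ so small that
$$\operatorname{diam}\{z\in B:h^G(z,\cdot)\le h^G(y,\cdot)\}\le\varepsilon/3\qquad\forall y\in B.\tag{6}$$

For some $t>0$, all $y\in\partial B$ and all $w\in W$, we have $y+t\xi_0(y)\in X$ and
$$h^F(y+t\xi_0(y),w)<h^F(y,w).$$
These inequalities persist for $G$ near $F$. By convexity and Lemma 2, we can choose $\mathcal U$ so that every smooth $G\in\mathcal U$ satisfies (6), has $S(G)\subseteq\operatorname{int}B$, and has $\xi_0$ as a descent direction on $\partial B$.

*Step 3: a flow for $G$.* Fix a regular $G\in\mathcal U$ and write $S=S(G)$. From now on $h$, $c$, $\sigma$, $v$, $C$ and descent directions refer to $G$. Take $u,\alpha,b$ from Lemma 3, with $b\le c/2$. By (1), we can choose $\beta\in(0,\alpha)$ such that $\{\sigma\le\beta\}\subseteq\operatorname{int}B$ and $\beta/b\le\varepsilon/3$.

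We patch the following fields by a $C^\infty$ partition of unity.

- On $\{\sigma<\beta\}$ we use $u$.
- On a neighborhood of $\mathbb R^n\setminus\operatorname{int}B$ we use $\xi_0$. This neighborhood is chosen to miss $\{\sigma\le\beta\}$ and to meet $B$ only where $\xi_0$ is a descent direction.
- Around each $x\in\operatorname{int}B$ with $\sigma(x)\ge\beta$ we use the constant vector $v(x)$, on a ball contained in $\operatorname{int}B\setminus S$. The ball is so small that, at each of its points $x'$, the vector $v(x)$ is a descent direction and $\langle D^2h_\nu(x')v(x),v(x')\rangle\ge b$ for all $\nu$.

The resulting field $\xi$ has compact support, points strictly inward on $\partial B$, and is a descent direction on $B\cap\{\sigma\ge\beta\}$. On $\{\sigma\le\beta\}$ it satisfies $|\xi|\le1$ and
$$\langle D^2h_\nu(x)\xi(x),v\rangle\ge b\quad\text{for every active triple }(x,\nu,v).\tag{7}$$
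Let $\varphi_t$ be its flow. Uniformly in $\nu$,
$$\nabla h_\nu(\varphi_t(x))=\nabla h_\nu(x)+tD^2h_\nu(x)\xi(x)+o(t).\tag{8}$$

An orbit starting in $B$ stays in $B$. It reaches $\{\sigma\le\beta\}$, because the objectives decrease at a uniform rate on the compact set $B\cap\{\sigma\ge\beta\}$. By (6), the arc described until then has diameter at most $\varepsilon/3$.

If $0<\sigma(x)\le\beta$ and $(x,\nu,v)$ is active, then (7) and (8) give, for $t\downarrow0$,
$$\sigma(\varphi_t(x))\le|\nabla h_\nu(\varphi_t(x))|\le\sigma(x)-bt+o(t).$$
So the orbit reaches $S$ within a further time $\beta/b$, along an arc of length at most $\varepsilon/3$.

*Step 4: the flow crosses the boundary of $S$.* The set $S^\circ:=\{x:C(x)=\emptyset\}$ is open and contained in $S$. Let $x\in S\setminus S^\circ$. We claim that, for all small $t>0$,
$$\varphi_t(x)\in S^\circ\qquad\text{and}\qquad\varphi_{-t}(x)\notin S.\tag{9}$$

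If the first assertion fails, there are $t_k\downarrow0$ and $v_k\in C(\varphi_{t_k}(x))$, and we may assume that $v_k\to v\in C(x)$. Take $\nu$ with $\nabla h_\nu(x)=0$. By (7) and (8),
$$0\ge\langle\nabla h_\nu(\varphi_{t_k}(x)),v_k\rangle\ge bt_k+o(t_k),$$
a contradiction.

If the second assertion fails, there are $t_k\downarrow0$ and $\nu_k$ with $\nabla h_{\nu_k}(\varphi_{-t_k}(x))=0$. We may assume that $\nu_k\to\nu$, and then $\nabla h_\nu(x)=0$. For any $v\in C(x)$,
$$0=\langle\nabla h_{\nu_k}(x),v\rangle-t_k\langle D^2h_{\nu_k}(x)\xi(x),v\rangle+o(t_k)\le-bt_k+o(t_k),$$
again a contradiction. This proves (9).

An orbit could leave $S^\circ$ only through a point of $S\setminus S^\circ$, which the second part of (9) forbids. Hence
$$\varphi_t(S)\subseteq S^\circ\subseteq\operatorname{int}S\qquad\forall t>0.\tag{10}$$

*Step 5: the homeomorphism.* The map $(y,t)\mapsto\varphi_t(y)$ is a diffeomorphism of $\partial B\times\mathbb R$ onto an open set $O$. Let $\tau(y)>0$ be the first time at which the orbit of $y\in\partial B$ meets $S$. Before that time the orbit lies in the open set $\mathbb R^n\setminus S$. After it, by (10), the orbit lies in $\operatorname{int}S$. Thus $\tau$ is continuous. In the coordinates $(y,t)$,
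$$B\cap O=\{t\ge0\},\qquad S\cap O=\{t\ge\tau(y)\}.$$
By Step 3, (10) and compactness, $\varphi_{T'}(B)\subseteq S$ for some $T'$. A point of $B\setminus O$ has its whole backward orbit in $B$, so it belongs to $S$. Therefore $B\setminus O=S\setminus O$.

Choose $\eta>0$ with $2\eta\max|\xi|\le\varepsilon/3$. Let $\vartheta_y$ be the homeomorphism of $\mathbb R$ that is the identity outside $[-\eta,\tau(y)+\eta]$, sends $0$ to $\tau(y)$, and is affine on $[-\eta,0]$ and on $[0,\tau(y)+\eta]$. Define
$$\Phi(\varphi_t(y)):=\varphi_{\vartheta_y(t)}(y)$$
on $O$, and let $\Phi$ be the identity elsewhere. This is a homeomorphism supported in a compact subset of $O$, and $\Phi(B)=S$. Each point that moves stays in an arc $\varphi_{[-\eta,\tau(y)+\eta]}(y)$, whose diameter is at most $\varepsilon$ by Step 3. ■

**Corollary 1.** *If $F$ is regular, then $S(F)$ is a flat ball. Moreover, for each $\varepsilon>0$ and all regular $G$ near $F$, some compactly supported homeomorphism of $\mathbb R^n$ carries $S(F)$ onto $S(G)$ and moves no point by more than $\varepsilon$.*

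*Proof.* Apply Proposition 3 with $\varepsilon/2$ to $F$ itself and to $G$. Compose the inverse of the first homeomorphism with the second. ■

A first consequence is a counterpart, for many objectives, of the genericity theorem of [7].

**Theorem 1.** *Let $X=\mathbb R^n$ and $m\ge2n$. Let $f:\mathbb R^n\to\mathbb R^m$ be of class $C^\infty$, with $D^2\langle w,f\rangle\ge cI$ for some $c>0$ and all $w\in W$. Then $S(f+L)$ is a flat ball for almost every linear map $L:\mathbb R^n\to\mathbb R^m$.*

*Proof.* Write $\langle w,f(x)\rangle$ in a basis $q_0=1,q_1,\dots,q_{m-1}$ of the affine functions on $W$. By Proposition 1 (i), $f+L$ is regular for almost every $L$. Now apply Corollary 1. ■

For compact sets $A,A'\subseteq\mathbb R^n$ put
$$\Delta(A,A'):=\inf\Big\{\sup_x|\Phi(x)-x|:\ \Phi\text{ is a homeomorphism of }\mathbb R^n,\ \Phi(A)=A'\Big\},$$
with $\inf\emptyset=+\infty$. This quantity is symmetric and satisfies the triangle inequality.

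We use the Banach–Mazur game, in which two players alternately choose nonempty open sets, each contained in the previous one. If the second player has a strategy that forces the intersection to lie in a given set, then that set is residual [11, Theorem 8.33].

**Theorem 2.** *There is a residual set $\mathcal G\subseteq\mathcal F$ such that, for every $F\in\mathcal G$:*

- *(i) problem $P(F,K)$ is globally well-posed;*
- *(ii) $S(F)$ is a flat ball in $\mathbb R^n$;*
- *(iii) $\Delta(S(G),S(F))\to0$ as $G\to F$ in $\mathcal G$.*

*If $m\ge2n$, the same holds with $\mathcal V$ in place of $\mathcal F$.*

*Proof.* In either space, regular maps are dense by Proposition 2. Let $\mathcal G$ consist of the maps $F$ such that $P(F,K)$ is globally well-posed, $S(F)$ is compact, and $\Delta(S(G),S(F))\to0$ as $G\to F$ through regular maps. Then (i) holds by definition, and (ii) follows from Corollary 1. Property (iii) follows from the triangle inequality, after approximating $G\in\mathcal G$ by regular maps. It remains to give a winning strategy for the second player.

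At the $k$-th move, choose a regular map $F_k$ in the opponent's open set. Put $\Psi_1:=\mathrm{id}$. For $k>1$, our previous move provides a compactly supported homeomorphism $\Phi_{k-1}$ that carries $S(F_{k-1})$ onto $S(F_k)$ and moves points by at most $\varepsilon_{k-1}$. Put $\Psi_k:=\Phi_{k-1}\circ\Psi_{k-1}$.

Since $\Psi_k^{-1}$ is uniformly continuous, there is $\varepsilon_k\in(0,2^{-k}]$ such that
$$|y-y'|\le\varepsilon_k\ \Longrightarrow\ |\Psi_k^{-1}(y)-\Psi_k^{-1}(y')|\le2^{-k}.$$
Play an open neighborhood $\mathcal U_k$ of $F_k$, inside the opponent's set, on which Corollary 1 holds with $\varepsilon_k$ and Lemma 2 holds with $\rho=2^{-k}$.

By construction,
$$\sup|\Psi_{k+1}-\Psi_k|\le2^{-k},\qquad\sup|\Psi_{k+1}^{-1}-\Psi_k^{-1}|\le2^{-k}.$$
Hence $\Psi_k$ and $\Psi_k^{-1}$ converge uniformly to mutually inverse homeomorphisms $\Psi$ and $\Psi^{-1}$.

Let $F\in\bigcap_k\mathcal U_k$. By Lemma 2, $P(F,K)$ is globally well-posed, $S(F)$ is compact, and the sets $S(F_k)=\Psi_k(S(F_1))$ converge to $S(F)$ in the Hausdorff metric. Thus $S(F)=\Psi(S(F_1))$. The homeomorphism $\Psi\circ\Psi_k^{-1}$ shows that $\Delta(S(F_k),S(F))\le2^{1-k}$. So $\Delta(S(G),S(F))\le3\cdot2^{-k}$ for every regular $G$ in the neighborhood $\mathcal U_k$ of $F$. Therefore $F\in\mathcal G$. ■

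We now complete the picture for single-valued maps. The singularity used below generalizes the pinch point of [7, Example 3.4].

We need the Vietoris–Begle theorem [19, Theorem 6.9.15]: a closed continuous surjection between metrizable spaces, with acyclic fibers, induces isomorphisms in Alexander–Čech cohomology. We also use the fact that, when differentiable convex functions converge on an open convex set to a differentiable function, their gradients converge locally uniformly [17, Theorem 25.7].

**Proposition 4.** *Suppose that $n<2m-3$ and $m<2n$. There is a nonempty open set $\mathcal U\subseteq\mathcal V$ with the following property. If $g\in\mathcal U$ and each $\langle w,g\rangle$, $w\in W$, is strictly convex and is differentiable on $\operatorname{int}X$, then $S(g)$ is not a topological manifold, with or without boundary.*

*Proof.* Put $d=m-1$, $r=\min\{n,d\}$, $k=d-r+1$ and $\ell=n-r+1$. One of $k,\ell$ equals $1$, and the assumptions say that $k\ell\le r-1$.

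Write $x=(y,z)\in\mathbb R^\ell\times\mathbb R^{r-1}$, and select $k$ disjoint blocks $z^1,\dots,z^k\in\mathbb R^\ell$ among the coordinates of $z$. On the affine hull of $W$ take affine coordinates $(t,s)\in\mathbb R^k\times\mathbb R^{r-1}$, with origin in the relative interior of $W$. The function
$$h(x,w):=\tfrac12|x|^2+\eta\Big(\sum_{j=1}^kt_j\langle y,z^j\rangle+\langle s,z\rangle\Big)$$
is affine in $w$. So it equals $\langle w,f(x)\rangle$ for a polynomial map $f$. We fix $\eta>0$ so small that $f$ is a smooth element of $\mathcal V$.

Let $g$ be close to $f$, with the stated convexity and differentiability. Write
$$\nabla h^g(x,w)=M_g(x)\begin{pmatrix}1\\t\\s\end{pmatrix},\qquad M_g=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},$$
where the rows are split according to $y,z$ and the columns according to $(1,t),s$. For $g=f$ we have
$$A_{11}=(y,\eta z^1,\dots,\eta z^k),\qquad A_{12}=0,\qquad A_{21}=O(|x|),\qquad A_{22}=\eta I.$$
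Fix a small ball $\rho\mathcal B\subseteq\operatorname{int}X$. On this ball $M_g$ is continuous and uniformly close to $M_f$. In particular $A_{22}$ is invertible there, and
$$\operatorname{rank}M_g=r-1+\operatorname{rank}\Theta_g,\qquad\Theta_g:=A_{11}-A_{12}A_{22}^{-1}A_{21}.$$

*A solution of rank $r-1$.* On the subspace of the variables $y,z^1,\dots,z^k$, the map $\Theta_f$ is a linear isomorphism onto the $\ell\times(k+1)$ matrices. By Brouwer's theorem, $\Theta_g$ vanishes at some $x_1\in\rho\mathcal B$. Then $M_g(x_1)$ has rank $r-1$. Its kernel contains $(1,0,s)$, where $-s$ is the first column of $A_{22}^{-1}A_{21}$. If $\rho$ is small and $g$ is close to $f$, the weight $(0,s)$ lies in the relative interior of $W$.

*A solution of rank $r$.* Fix a small $s$ whose block $s^1$ is nonzero. For the weight $(0,s)$, the minimizer of $\langle w,f\rangle$ is $(0,-\eta s)\in\operatorname{int}\rho\mathcal B$, and $\Theta_f\ne0$ there. By Lemma 2, $\Theta_g\neq0$ at the corresponding minimizer $x_2$ for $g$. So $M_g(x_2)$ has rank at least $r$. The rank is exactly $r$, because this $n\times(d+1)$ matrix has a nontrivial kernel.

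By Lemma 2 and strict convexity, sending $w$ to the minimizer of $\langle w,g\rangle$ defines a continuous surjection $W\to S(g)$. Its fibers are convex. The fiber over $x_i$ is the intersection of $W$ with an affine subspace that meets the relative interior of $W$. This subspace has codimension $j_i$ in the affine hull of $W$, where $j_1=r-1$ and $j_2=r$. Hence the complement of the fiber in $W$ is homotopy equivalent to a sphere of dimension $j_i-1$.

Apply the Vietoris–Begle theorem to $W\to S(g)$ and to its restriction over $S(g)\setminus\{x_i\}$. It gives
$$\check H^{j_i}\big(S(g),S(g)\setminus\{x_i\}\big)\cong\mathbb Z,\qquad i=1,2.$$
In a connected manifold, with or without boundary, these local groups vanish in every degree other than the dimension. Since $S(g)$ is connected and $j_1\ne j_2$, it is not a manifold. ■

**Theorem 3.** *Problem $P(f,K)$ is globally well-posed for most $f\in\mathcal V$. Moreover, the following are equivalent:*

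- *(i) for most $f\in\mathcal V$, the set $S(f)$ is homeomorphic to a closed ball of dimension $\min\{n,m-1\}$;*
- *(ii) for most $f\in\mathcal V$, the set $S(f)$ is a topological manifold, possibly with boundary;*
- *(iii) $n\ge2m-3$ or $m\ge2n$.*

*Proof.* The first assertion follows from Proposition 2 and Lemma 2. Clearly (i) implies (ii).

(iii) ⇒ (i). If $m\ge2n$, apply Theorem 2. Let $n\ge2m-3$, and denote by $A_f(w)$ the set of minimizers of $\langle w,f\rangle$ on $X$. Let $\mathcal O_j$ be the interior of the set of $f\in\mathcal V$ such that:

- the sets $A_f(w)$ are nonempty, have diameter at most $1/j$, and have bounded union;
- $A_f(w)\cap A_f(w')=\emptyset$ whenever $|w-w'|\ge1/j$.

By Lemma 2 and compactness of $W$, the set $\mathcal O_j$ contains every smooth $f$ with $x_f$ injective. So it is dense, by Proposition 2 (iii). For $f\in\bigcap_j\mathcal O_j$, the map $A_f$ is single-valued, injective and bounded, and has closed graph. It is therefore a homeomorphism of the $(m-1)$-dimensional convex body $W$ onto $S(f)$.

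(ii) ⇒ (iii). By Proposition 4 and Baire's theorem, it suffices to show that most $g\in\mathcal V$ have the strict convexity and differentiability required there. This is the argument of Klee [12]. Let $j\ge1$, and let $Q\subseteq X$ and $Q'\subseteq\operatorname{int}X$ be compact. Consider the following conditions.

- For all $w\in W$ and all $x,x'\in Q$ with $|x-x'|\ge1/j$,
$$2h^g\big(\tfrac12(x+x'),w\big)<h^g(x,w)+h^g(x',w).$$
- There is $t>0$ with $Q'+t\mathcal B\subseteq X$ such that, for all $x\in Q'$, $w\in W$ and unit vectors $u$,
$$h^g(x+tu,w)+h^g(x-tu,w)-2h^g(x,w)<t/j.$$

Each condition defines an open set that contains all smooth maps, and is therefore dense. Countably many of these conditions imply strict convexity on $X$ and differentiability on $\operatorname{int}X$. ■

## 5. CONCLUDING REMARKS

In terms of the dimension $d=m-1$ of the set of weights, the condition of Theorem 3 takes the symmetric form
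$$\max\{n,d\}\ge2\min\{n,d\}-1.$$
Smale's simplex occupies the side with few weights. On the other side the solution set has full dimension. Set-optimization behaves as the case $d=\infty$, because the embedding space is infinite dimensional. In particular, the singularities of Proposition 4 survive most small single-valued perturbations, whereas most small set-valued perturbations remove them.

Theorems 2 and 3 concern most problems, and do not describe the solution set of every problem. Semialgebraicity of $K$ enters only through Proposition 1, and we do not know whether it can be dropped. Convexity is used both in the scalarization and in the approximation by regular maps. Whether Theorem 2 holds in the larger space of maps that are $K$-quasiconvex in the embedding sense of [3] remains open.
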